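# The memory needed to test learnable and predictive theories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Najjar, Sandroni, Smorodinsky and Weinstein showed that theories with a learnable and predictive representation admit a non-manipulable test that ends in finite time. We determine how much such a test must remember, counting both the data and the expert's statements. Outcomes are binary, the calendar and the expert's deadline are free, and the error level is fixed below one half. Any memory that tends to infinity, however slowly, is enough. Memory that is bounded at infinitely many dates is not, even if the tester randomizes in secret. For theories with at most $K$ parameter values, the optimal number of memory states is of order $\log K$ if the expert can see the state, and of order $\log\log K$ if it can be hidden.

## 1. Introduction

Holding a forecaster to account requires records. Someone must remember what was predicted and what happened, and keep this information until the two can be compared. Many statistical procedures need very little for this purpose, often a few counters. Is the same true when the forecaster is strategic?

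If the forecaster may propose any stochastic process, records do not help. Every finite-time test that passes informed experts can also be passed by an ignorant one. Al-Najjar, Sandroni, Smorodinsky and Weinstein [4], henceforth ASSW, found a way out. They admit only the class $\mathcal P^\star$ of theories whose parameters can be learned and, once known, exhaust what the data reveal about the distant future. In their test the expert names a learning date $T$ and then predicts a frequency on $L$ dates of his choice.

This test comes close to having bounded memory. The number $L$ does not depend on the theory, so if the expert flags his dates as they arrive, bounded counters can check his prediction. But the dates must come from a set $\mathcal N_T$ that depends on $T$, and so the tester must keep one unbounded integer. It is natural to ask whether a better design could dispense with it.

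We show that none can. Our tester is a machine that reads the outcomes, exchanges messages with the expert and gives its verdict in finite time. It knows the date and has unlimited computing power. We count only the states that it carries from one date to the next. Fix an error level below one half.

1. *The threshold.* The class $\mathcal P^\star$ can be tested with at most $s_t$ states at each date $t$ if and only if $s_t\to\infty$.
2. *The rate.* Theories with at most $K$ parameter values can be tested with bounded memory. The optimal number of bits is $\log_2\log K+O(1)$ if the expert sees the state, and $\log_2\log\log K+O(1)$ if it can be hidden.

The usual minimax argument does not give the lower bounds, because $\mathcal P^\star$ is not compact. That is why the ASSW test can exist. Our main step is an approximation theorem: against a tester with bounded memory, *any* process can be replaced by a mixture of boundedly many processes that forget their past, with almost no gain to the expert. A tester who passes these mixtures must therefore pass every theory, with almost the same probability.

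### 1.1. Literature

Manipulability was proved for calibration by Foster and Vohra [11] and for finite horizons by Sandroni [21]. Olszewski and Sandroni [17,19] and Shmaya [22] extended it to broad families of tests. These impossibility results assume that every theory is passed. Dekel and Feinberg [7] and Olszewski and Sandroni [18] avoid manipulation by giving up acceptance in finite time.

The closest successor to ASSW is Pomatto [20], who characterizes the testable classes of theories and shows that likelihood-ratio tests are optimal. His tester may consult the whole theory and the whole history. We show that testability in this sense need not survive a bound on memory, and we measure the memory required. Fortnow and Vohra [10] and Hu and Shmaya [14] study other resources, namely running time and computability.

Finite-memory testing without a strategic expert goes back to Cover [6] and Hellman and Cover [13]. The difference between visible and hidden memory is known to matter for finite-state verifiers [9] and in stochastic games [12].

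We borrow several tools. The process that defeats ignorant experts is a variant of the one in [4, Proposition 4.2]. The saving from secrecy uses the standard fingerprinting protocol for equality [16], which is related to identification codes [2]. The lower bound summarizes histories by continuation values, as in [1]. It also uses the compactness argument behind stable convergence [3] and a resampling device familiar from decoupling [8].

## 2. Tests and their memory

### 2.1. Model and notation

- An outcome in $A=\{0,1\}$ occurs at each date $t=1,2,\dots$.
- The sets of histories of length $t$ and of paths are $H^t$ and $H^\infty$. The first $t$ outcomes of a path $\omega$ are written $\omega^t$.
- The events determined by dates $n,\dots,t$ form $\mathcal F_n^t$, and $\mathcal F^t=\mathcal F_1^t$.
- A *theory* is a probability measure on $H^\infty$. The set $\mathcal P$ of theories is compact in the weak topology.

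### 2.2. Monitors

**Definition 1.** A *monitor* specifies, for each $t\ge1$, a finite set $S_t$ of states, a measurable space $M_t$ of messages, a finite set $R_t$ of replies, and a measurable rule
$$\kappa_t:S_{t-1}\times M_t\times A\to\Delta\big((S_t\times R_t)\cup\{\text{accept},\text{reject}\}\big).$$
The set $S_0$ is a singleton.

At date $t$ the expert sends a message, and then the outcome occurs. The monitor either halts with a verdict, or moves to a new state and sends a reply. The expert observes outcomes and replies and has perfect recall. Neither party influences the outcomes.

A monitor is *public* if its reply is always its new state. A deterministic monitor may be regarded as public, since the expert can compute its state. A monitor *has memory $N$* if $|S_t|\le N$ for all $t$. Messages are unrestricted and may describe an entire theory, but whatever the monitor retains from them must fit in its state.

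A *plan* $\mathbf m$ consists of a finite deadline and a rule that selects each message, up to that deadline, as a function of earlier outcomes and replies. The expert passes if he is accepted by the deadline. Thus a deterministic monitor defines a test in the sense of ASSW that always ends in finite time.

The deadline serves only to stop the test, and we do not charge for storing it. Our theorems are unchanged if deadlines are dropped and the expert passes whenever he is eventually accepted.

### 2.3. Properties of monitors

Let $V(\varphi,\mu)$ be the probability of passing when the plan is drawn from $\varphi$ and the outcomes from $\mu$. Put
$$W(\mu)=\sup_{\mathbf m}V(\mathbf m,\mu).$$
The following criteria are those of ASSW.

**Definition 2.** A monitor *$\epsilon$-tests* a class $\mathcal P'$ if

1. it *passes $\mathcal P'$ with probability $1-\epsilon$*, meaning that $W(\mu)>1-\epsilon$ for all $\mu\in\mathcal P'$; and
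2. for every $\varphi$ there is $\mu\in\mathcal P'$ with $V(\varphi,\mu)<\epsilon$.

It can be *ignorantly passed with probability $c$* if some $\varphi$ satisfies $V(\varphi,\mu)>c$ for all $\mu\in\mathcal P$.

We record a standard consequence of the minimax theorem.

**Lemma 2.1.** *(a) If $W(Q)>c$ for all $Q\in\mathcal P$, the monitor can be ignorantly passed with probability $c$.*

*(b) If $W(Q)<\epsilon$ for some $Q\in\mathcal P$, condition 2 holds for every class that contains the Dirac measures.*

**Proof.** (a) The open sets $\{Q:V(\mathbf m,Q)>c\}$ cover $\mathcal P$. Take a finite subcover, and let $D$ be the largest deadline in it. Consider the finite game in which the expert chooses one of these plans and Nature chooses an element of $H^D$. Every mixed action of Nature has a response that pays more than $c$, so the value exceeds $c$.

(b) For any $\varphi$, we have $\int V(\varphi,\delta_\omega)\,dQ(\omega)\le W(Q)<\epsilon$. □

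## 3. Learnable and predictive theories

These notions are due to Jackson, Kalai and Smorodinsky [15]. We use them in the form adopted by ASSW.

**Definition 3.** A theory $\pi$ is *sufficient for predictions* if, for every finite history $h$ with $\pi(h)>0$,
$$\lim_{n\to\infty}\ \sup_{E\in\mathcal F_n^\infty}|\pi(E\mid h)-\pi(E)|=0.$$

Under such a theory a tail event is independent of every finite history. By Lévy's zero–one law, it has probability zero or one.

**Definition 4.** A representation $\mu=\int\mu_\theta\,d\lambda(\theta)$ is *predictive* if $\lambda$-almost every $\mu_\theta$ is sufficient for predictions. It is *learnable* if, for $\lambda$-almost every $\theta$ and every $l\ge0$,
$$\lim_{t\to\infty}\ \sup_{n\ge t,\ E\in\mathcal F_n^{n+l}}|\mu(E\mid\mathcal F^t)-\mu_\theta(E\mid\mathcal F^t)|=0\qquad\mu_\theta\text{-a.s.}$$
The class $\mathcal P^\star$ consists of the theories that have a representation with both properties.

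**Definition 5.** The class $\mathcal P_K$ consists of the mixtures of at most $K$ theories that are sufficient for predictions.

A component with positive weight is absolutely continuous with respect to the mixture. Finite representations are therefore learnable, by the Blackwell–Dubins theorem [5]. Hence
$$\mathcal P_1\subset\mathcal P_2\subset\dots\subset\mathcal P^\star,$$
and $\mathcal P_1$ contains all Dirac measures. The tester is not told the $K$ components, and there is no bound on the time needed to tell them apart.

## 4. Main results

### 4.1. The test

Fix $\epsilon\in(0,1/2)$. Let $r=\lceil8/\epsilon\rceil$, and let $q=2^b$ be the least power of two with $q\ge4r/\epsilon$. Divide time into consecutive blocks of $b$ dates. Write $x_n\in\Sigma=\{0,1\}^b$ for the word observed in block $n$.

Fix finitely or countably many disjoint infinite sets $\mathcal N_1,\mathcal N_2,\dots$ of block indices, called *tracks*. Their first elements $n_j=\min\mathcal N_j$ are required to increase with $j$. The *track test* runs as follows.

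1. At the first date of one block $n_j$ of his choice, the expert *opens* track $j$ by submitting a list $\Lambda\subset\Sigma$ of at most $r$ words. He may open only one track.
2. If $x_{n_j}\in\Lambda$, he is accepted. Otherwise the monitor stores the *record* $(j,v)$, where $v=x_{n_j}$.
3. He is accepted as soon as a later block of $\mathcal N_j$ differs from $v$.

The expert thus claims that either he can anticipate the first word of the track, or that word will not repeat forever.

The test is a deterministic monitor. It needs one state while waiting, and at most $q2^q$ states to hold a list and a partly read word. Step 3 compares outcomes with $v$ one at a time, using the calendar. If exactly $j\ge1$ tracks have begun by date $t$, we may therefore take
$$|S_t|\le1+q2^q+qj. \tag{1}$$
Before the first track begins, one state suffices.

### 4.2. Main theorems

**Theorem 1.** *Let $\epsilon\in(0,1/2)$.*

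*(a) For any positive integers $s_t\to\infty$, some deterministic monitor with $|S_t|\le s_t$ for all $t$ $\epsilon$-tests $\mathcal P^\star$.*

*(b) Suppose that a monitor has $\liminf_t|S_t|<\infty$ and passes $\mathcal P^\star$ with probability $1-\epsilon$. Then, for every $\eta\in(0,1)$, it can be ignorantly passed with probability $1-\epsilon-\eta$. In particular, it does not $\epsilon$-test $\mathcal P^\star$.*

Let $N(K,\epsilon)$ be the least memory of a monitor that $\epsilon$-tests $\mathcal P_K$. Let $N_{\rm pub}(K,\epsilon)$ be the least memory of a public one.

**Theorem 2.** *For fixed $\epsilon\in(0,1/2)$, as $K\to\infty$,*
$$N_{\rm pub}(K,\epsilon)=\Theta(\log K),\qquad N(K,\epsilon)=\Theta(\log\log K).$$
*The first order is attained by deterministic monitors. Both lower bounds hold even if the number of states is restricted only at infinitely many dates.*

The theorems follow from four propositions. The first shows that an informed expert passes the track test.

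**Proposition 4.1.** *(a) With infinitely many tracks, $W(\mu)\ge1-1/r$ for all $\mu\in\mathcal P^\star$.*

*(b) With $J$ tracks, $W(\mu)\ge1-2/r-(\ln K)/J$ for all $\mu\in\mathcal P_K$.*

**Proof.** The list
$$\Lambda_j=\{v\in\Sigma:\ \mu(x_{n_j}=v\mid x_1,\dots,x_{n_j-1})>1/r\}$$
has fewer than $r$ elements. Let $Z_j=v$ if all but finitely many blocks of track $j$ equal $v$, and let $Z_j=*$ if there is no such word. An expert who opens track $j$ with $\Lambda_j$ is eventually accepted outside the event
$$F_j=\{x_{n_j}=Z_j\notin\Lambda_j\}.$$
Letting the deadline grow gives $W(\mu)\ge1-\mu(F_j)$ for every $j$. Note that $Z_j$ is tail measurable. It is therefore almost surely constant under any theory that is sufficient for predictions.

(a) Take a learnable and predictive representation of $\mu$. For almost every $\theta$, let $z_j(\theta)$ be the $\mu_\theta$-almost sure value of $Z_j$. With $t=(n_j-1)b$,
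$$\begin{aligned}\mu_\theta(F_j)&=\mathbb E_{\mu_\theta}\big[1_{\{z_j(\theta)\notin\Lambda_j\}}\,\mu_\theta(x_{n_j}=z_j(\theta)\mid\mathcal F^t)\big]\\&\le\frac1r+\mathbb E_{\mu_\theta}\max_{v\in\Sigma}\big|\mu_\theta(x_{n_j}=v\mid\mathcal F^t)-\mu(x_{n_j}=v\mid\mathcal F^t)\big|.\end{aligned}$$
The last term tends to zero as $j\to\infty$, by learnability and bounded convergence. Integrating over $\theta$ and applying the reverse Fatou lemma gives $\limsup_j\mu(F_j)\le1/r$.

(b) The vector $(Z_1,\dots,Z_J)$ is $\mu$-almost surely one of $K$ fixed vectors $z^1,\dots,z^K$. Let $C_k$ count the indices $j$ with $x_{n_j}=z^k_j\notin\Lambda_j$. Each of these $J$ events is determined by the end of block $n_j$, and has conditional probability at most $1/r$ given the earlier blocks. Hence
$$\mathbb E_\mu e^{C_k}\le\big(1+(e-1)/r\big)^J\le e^{2J/r}.$$
By Jensen's inequality,
$$\sum_{j=1}^J\mu(F_j)\le\mathbb E_\mu\max_kC_k\le\ln\sum_k\mathbb E_\mu e^{C_k}\le\ln K+\frac{2J}r.$$
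Choose the $j$ that minimizes $\mu(F_j)$. □

For non-manipulability, define a theory $Q^\circ$ as follows. Draw independent uniform words $v_1,v_2,\dots$, and let every block of track $j$ equal $v_j$. All other outcomes are zero.

**Proposition 4.2.** *In the track test, $W(Q^\circ)\le\epsilon/4$.*

**Proof.** Under $Q^\circ$, step 3 never accepts. The decision to open track $j$ and the list submitted depend only on blocks before $n_j$, which are independent of $v_j$. Conditional on opening track $j$, the expert therefore passes with probability at most $r/q\le\epsilon/4$. He opens at most one track. □

A monitor that can keep a secret may leave the record in the expert's hands, and retain only enough to detect a forgery.

**Proposition 4.3.** *Given $J$ tracks, let $p=\lceil4/\epsilon\rceil$ and $\ell=\lceil16\epsilon^{-2}\ln(qJ)\rceil$. There is a monitor with memory $1+q2^q+qp\ell$ that satisfies the bound in Proposition 4.1(b) and has $W(Q^\circ)\le3\epsilon/4$.*

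**Proof.** There are $qJ$ possible records. Choose independent uniformly random maps $g_1,\dots,g_\ell$ from records to $\{1,\dots,p\}$. By Hoeffding's inequality, two given distinct records agree under more than $\epsilon\ell/2$ of the maps with probability at most
$$e^{-\ell\epsilon^2/8}\le(qJ)^{-2}.$$
By a union bound, we can fix maps for which this happens to no pair.

Modify the track test as follows. In step 2, instead of storing $(j,v)$, the monitor draws $i$ uniformly from $\{1,\dots,\ell\}$ and stores $(i,g_i(j,v))$. From then on it also keeps the last $b$ outcomes. Its replies are constant.

In place of step 3, the expert may submit one record $(j',v')$ at the first date of a later block. He is accepted if

- the block just completed belongs to $\mathcal N_{j'}$;
- its word differs from $v'$; and
- $g_i(j',v')$ equals the stored value.

Otherwise he is rejected. This monitor has the stated memory.

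An informed expert waits for a block of track $j$ that differs from $v$, and then submits $(j,v)$. So the proof of Proposition 4.1(b) applies.

Now fix a plan and a path on which every track is constant. The submitted record does not depend on $i$. If it equals $(j,v)$, one of the first two conditions fails. Otherwise the third holds with probability at most $\epsilon/2$. Adding the probability of acceptance in step 2 gives $W(Q^\circ)\le\epsilon/4+\epsilon/2$. □

All the lower bounds come from the next result, which is proved in Appendix A.

**Proposition 4.4.** *Suppose that $|S_t|\le N$ for infinitely many $t$. Let $\eta\in(0,1)$, and let $K$ be an integer with*
$$K\ge\begin{cases}\lceil2/\eta\rceil^N&\text{if the monitor is public},\\[2pt] \lceil4/\eta\rceil^{(1+8/\eta)^N}&\text{otherwise}.\end{cases}\tag{2}$$
*Then for every $Q\in\mathcal P$ there is $\mu\in\mathcal P_K$ with $W(\mu)\le W(Q)+\eta$.*

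**Corollary 1.** *Under these assumptions, a monitor that passes $\mathcal P_K$ with probability $1-\epsilon$ can be ignorantly passed with probability $1-\epsilon-\eta$.*

**Proof.** Every $Q$ satisfies $W(Q)\ge W(\mu)-\eta>1-\epsilon-\eta$ for some $\mu\in\mathcal P_K$. Apply Lemma 2.1(a). □

**Proof of Theorem 1.** (a) Partition the positive integers into infinitely many infinite sets. Delete a finite initial part of each, so that the minima $n_j$ increase and
$$s_t\ge1+q2^q+qj\qquad\text{for all }t>(n_j-1)b.$$
By (1), the track test on these sets has $|S_t|\le s_t$. It $\epsilon$-tests $\mathcal P^\star$ by Propositions 4.1(a) and 4.2 and Lemma 2.1(b).

(b) Since $\mathcal P_K\subset\mathcal P^\star$ for every $K$, Corollary 1 applies. Taking $\eta=1-2\epsilon$ gives a mixed strategy that violates condition 2 of Definition 2. □

**Proof of Theorem 2.** For $K\ge2$, let $J=\lceil(4/\epsilon)\ln K\rceil$ and take the residue classes modulo $J$ as tracks. The bound in Proposition 4.1(b) is then at least $1-\epsilon/2$. By Propositions 4.2 and 4.3 and Lemma 2.1(b), both the track test and its secret version $\epsilon$-test $\mathcal P_K$. Their memories are $O(\log K)$ and $O(\log\log K)$, respectively.

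Conversely, suppose that a monitor $\epsilon$-tests $\mathcal P_K$ and has $|S_t|\le N$ infinitely often. Put $\eta=1-2\epsilon$. By Corollary 1, inequality (2) must fail. For public and non-public monitors, respectively, this gives
$$N>\frac{\ln K}{\ln\lceil2/\eta\rceil}\qquad\text{and}\qquad N>\frac{\ln\ln K-\ln\ln\lceil4/\eta\rceil}{\ln(1+8/\eta)}.\qquad\square$$

### 4.3. Discussion

It matters that memory covers both the data and the expert's statements. The ASSW test keeps a bounded summary of the data, together with the unbounded announcement $T$. The opposite division is also possible. With free access to all past outcomes, the track test could discard its record and accept upon a discrepancy in any track. The proofs of Propositions 4.1 and 4.2 would still apply. Theorem 1(b) rules out bounding both kinds of memory at once.

The requirement of a verdict in finite time is also essential. The following example iterates an endurance game of Shmaya [23, Example 2.3].

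The expert may declare, once, that no further 1 will occur. There is no deadline. He passes if he declares and is right, or if he never declares and infinitely many 1s occur. This takes three states: "undeclared, last outcome 0," "undeclared, last outcome 1," and "declared." A 1 after the declaration causes rejection. Otherwise the expert passes if one of the last two states is visited infinitely often.

**Proposition 4.5.** *This three-state test, whose verdict is given at infinity, satisfies both conditions of Definition 2 for $\mathcal P^\star$ and every $\epsilon\in(0,1/2)$.*

**Proof.** An expert who knows $\mu$ declares after the first $t\ge0$ at which
$$\mu(\text{a 1 occurs after }t\mid\mathcal F^t)\le\epsilon/2.$$
He makes a false declaration with probability at most $\epsilon/2$. By Lévy's zero–one law, he declares on almost every path with finitely many 1s. So he passes with probability at least $1-\epsilon/2$.

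Now fix a mixed strategy. Let $h_0$ be the empty history. Given $h_i$, let $\omega_i$ be $h_i$ followed by zeros. Choose $l_i$ so that, along $\omega_i$, the probability of declaring at a finite time greater than $|h_i|+l_i$ is less than $\epsilon/2$. Put $h_{i+1}=h_i0^{l_i}1$.

Let $D_i$ be the event that the expert declares along $\omega_i$ at a time in $[|h_i|,|h_i|+l_i]$. These events are disjoint, since they describe disjoint time intervals along the common extension of all the $h_i$. Some $D_i$ therefore has probability less than $\epsilon/2$. Passing on $\omega_i$ requires a declaration at a finite time of at least $|h_i|$. So the expert passes under $\delta_{\omega_i}$ with probability less than $\epsilon$. □

## 5. Concluding remarks

ASSW argue that a class of admissible theories should be convex, so that the expert may be uncertain and learn. Our results measure what this costs a finite-time tester. Mixtures of $K$ theories that are sufficient for predictions can be tested with a memory that grows extremely slowly in $K$. Their union over $K$ is convex, and by Corollary 1 no bounded memory can test it. The ASSW test can thus be improved until its records grow as slowly as one likes, but they cannot be made to stay bounded.

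## Appendix A. Proof of Proposition 4.4

Nature will simulate $Q$, but at widely spaced checkpoints she replaces the history on which she conditions by a fictitious one. Lemma A.1 bounds the expert's gain from these replacements. Lemma A.2 finds checkpoints at which the conditional distribution of his continuation value has almost stopped changing. At such checkpoints Nature can forget her past at a summable cost.

Fix the monitor and $Q$. Decreasing $N$ if necessary, choose an infinite set $I$ of positive dates with $|S_t|=N$. Identify each of these state sets with $\{1,\dots,N\}$. Let $X$ be the set of the $N$ point masses if the monitor is public, and let $X=\Delta(\{1,\dots,N\})$ otherwise. Give $X$ the total variation distance $\frac12\|\cdot\|_1$.

Call a history $h$ *possible* if $Q(h)>0$. For $t\in I$, a possible $h\in H^t$ and $\beta\in X$, consider the following *continuation problem*. The monitor starts at the end of date $t$ in a state drawn from $\beta$. Independently, the later outcomes are drawn from $Q(\cdot\mid h)$. The expert uses a plan with a finite deadline, based on the outcomes and replies after $t$. Let $u_h(\beta)$ be the supremum of his probability of passing.

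For each plan this probability is linear in $\beta$, with coefficients in $[0,1]$. Hence $u_h$ belongs to the set $U$ of 1-Lipschitz functions from $X$ to $[0,1]$. This set is compact in the supremum distance $d$.

Condition (2) ensures that
$$U\text{ can be partitioned into at most }K\text{ cells of diameter at most }\eta/2.\tag{3}$$
In the public case, divide each of the $N$ coordinates into $\lceil2/\eta\rceil$ equal intervals. Otherwise, the usual volume bound in $\ell_1^N$ gives an $\eta/8$-net of $X$ with at most $(1+8/\eta)^N$ points. Divide $[0,1]$ into $\lceil4/\eta\rceil$ equal intervals, and classify functions by the intervals containing their values on the net. Two functions in the same class differ by at most $\eta/4+2\eta/8=\eta/2$.

Fix *checkpoints* $t_1<t_2<\cdots$ in $I$, and put $t_0=0$. A *rewriting* of $Q$ is a random sequence $Y_0,B_0,Y_1,B_1,\dots$ with the following properties. Each $Y_j$ is a possible history of length $t_j$, each $B_j$ is a word of length $t_{j+1}-t_j$, and
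$$\Pr(B_j=w\mid Y_0,B_0,\dots,Y_j)=\frac{Q(Y_jw)}{Q(Y_j)}.\tag{4}$$
The next history $Y_{j+1}$ need not equal the concatenation $Y_jB_j$. The *output* of the rewriting is the law of the path $B_0B_1B_2\cdots$. Its *cost* is
$$\sum_{j\ge0}\mathbb E\,d(u_{Y_jB_j},u_{Y_{j+1}}).$$

**Lemma A.1.** *If a rewriting has output $\mu$ and cost $c$, then $W(\mu)\le W(Q)+c$.*

**Proof.** Fix a plan. Extend it by arbitrary messages beyond its deadline and let the monitor run on. Draw the whole rewriting first, and then run the monitor on $B_0B_1\cdots$ with independent randomization.

Let $E_j$ be the event of acceptance by date $t_j$, and let $L_j$ be the event that the monitor is still running at the end of that date. On $L_j$, let $\beta_j$ be the conditional law of its state given $L_j$ and the outcomes and replies so far. For $j\ge1$ we have $\beta_j\in X$. Let $\mathcal G_j$ be the finite algebra generated by $Y_0,B_0,\dots,Y_j$ together with the replies and any verdict issued by $t_j$.

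The run up to $t_j$ depends on the rewriting only through $B_0,\dots,B_{j-1}$. Conditional on an atom of $\mathcal G_j$ contained in $L_j$, the state therefore has law $\beta_j$ and is independent of $B_j$, whose law is given by (4).

Define $\Phi_0=W(Q)$ and, for $j\ge1$,
$$\Phi_j=1_{E_j}+1_{L_j}u_{Y_j}(\beta_j).$$
We claim that
$$\mathbb E\big[1_{E_{j+1}}+1_{L_{j+1}}u_{Y_jB_j}(\beta_{j+1})\ \big|\ \mathcal G_j\big]\le\Phi_j.\tag{5}$$

Outside $L_j$ this is an equality. On an atom contained in $L_j$, play between $t_j$ and $t_{j+1}$ has the same law as in the continuation problem for $(Y_j,\beta_j)$, with the expert following the given plan. For $j=0$ that problem is the original one under $Q$.

In that problem, if the monitor is still running at $t_{j+1}$, the expert's posterior on its state is $\beta_{j+1}$. The later outcomes follow $Q(\cdot\mid Y_jB_j)$ independently of the state. He may then switch to a plan that attains $u_{Y_jB_j}(\beta_{j+1})$ up to an arbitrarily small error. There are finitely many possible observations between the checkpoints, so the combined plan has a finite deadline. Its payoff is at most $\Phi_j$, which proves (5).

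It follows that
$$\mathbb E\Phi_{j+1}\le\mathbb E\Phi_j+\mathbb E\,d(u_{Y_jB_j},u_{Y_{j+1}}).$$
Once $t_j$ exceeds the original deadline, the probability of passing is at most $\Pr(E_j)\le\mathbb E\Phi_j\le W(Q)+c$. □

For $\rho,\rho'\in\Delta(U)$, let $\bar d(\rho,\rho')$ be the least expected $d$-distance under a coupling of $\rho$ and $\rho'$. This is the Kantorovich distance. It is bounded by one and metrizes the weak topology of the compact space $\Delta(U)$.

Given checkpoints, $j\ge1$ and a possible $h\in H^{t_j}$, let $\rho_j(h)\in\Delta(U)$ be the law of $u_{\omega^{t_{j+1}}}$ when $\omega$ is drawn from $Q(\cdot\mid h)$.

**Lemma A.2.** *For every $\zeta>0$, the checkpoints can be chosen so that*
$$\sum_{j\ge2}\gamma_j\le\zeta,\qquad\text{where}\quad\gamma_j=\mathbb E_Q\,\bar d\big(\rho_j(\omega^{t_j}),\rho_{j-1}(\omega^{t_{j-1}})\big).$$

**Proof.** There are countably many possible histories. A diagonal argument gives an infinite $I'\subset I$ such that, for each possible $h$, the law of $u_{\omega^t}$ under $Q(\cdot\mid h)$ converges along $t\in I'$. Call the limit $\nu_h$. Passing to the limit in the law of total probability gives
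$$\nu_h=\sum_{a:\,Q(ha)>0}\frac{Q(ha)}{Q(h)}\,\nu_{ha}.$$

Thus $\int f\,d\nu_{\omega^t}$ is a bounded $Q$-martingale for every continuous $f$ on $U$. Apply martingale convergence to a countable dense set of such functions. By compactness of $\Delta(U)$, the measures $\nu_{\omega^t}$ converge almost surely to a random measure $\nu_\infty$. Consequently $\mathbb E_Q\bar d(\nu_{\omega^t},\nu_\infty)\to0$.

Put $\zeta_j=2^{-j-2}\zeta$. Choose $t_1<t_2<\cdots$ in $I'$ successively, each so large that the following hold for all $j\ge1$:
$$\mathbb E_Q\bar d(\nu_{\omega^{t_j}},\nu_\infty)\le\zeta_j,\qquad\bar d(\rho_j(h),\nu_h)\le\zeta_j\quad\text{for all possible }h\in H^{t_j}.$$
The first requirement constrains $t_j$. The second constrains $t_{j+1}$ once $t_j$ is fixed, and can be met because $H^{t_j}$ is finite.

Then $\mathbb E_Q\bar d(\rho_j(\omega^{t_j}),\nu_\infty)\le2\zeta_j$. Hence $\gamma_j\le2\zeta_j+2\zeta_{j-1}$, and summing proves the lemma. □

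We now prove Proposition 4.4, using the checkpoints of Lemma A.2 with $\zeta=\eta/4$.

*Step 1: a chain for each reference path.* Let $\xi$ be a path all of whose initial segments are possible. The *$\xi$-chain* starts from $Y_1=\xi^{t_1}$. Given its past and $Y_j=y$, draw the pair
$$(yB_j,\ Y_{j+1})\in H^{t_{j+1}}\times H^{t_{j+1}}$$
from a coupling of $Q(\cdot\mid y)$ and $Q(\cdot\mid\xi^{t_j})$. Choose the coupling, depending only on $j$, $y$ and $\xi$, so that
$$\mathbb E\big[d(u_{yB_j},u_{Y_{j+1}})\mid Y_j=y\big]=\bar d\big(\rho_j(y),\rho_j(\xi^{t_j})\big).\tag{6}$$
To obtain it, couple the two finitely supported laws on the right optimally, and then draw each history conditionally on its value of $u$. By construction, (4) holds for $j\ge1$.

*Step 2: the chain forgets.* Given $Y_1,B_1,\dots,B_{j-1},Y_j$, the law of $Y_{j+1}$ is always $Q(\cdot\mid\xi^{t_j})$. So $Y_{j+1}$ is independent of these variables. The words $B_{j+1},B_{j+2},\dots$ are generated from $Y_{j+1}$ by fresh randomization. Hence
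$$(B_1,\dots,B_{j-1})\ \text{ is independent of }\ (B_{j+1},B_{j+2},\dots).\tag{7}$$

*Step 3: the average chain is cheap.* The expression in (6) vanishes for $j=1$, since $Y_1=\xi^{t_1}$. For $j\ge2$, the history $Y_j$ has law $Q(\cdot\mid\xi^{t_{j-1}})$. The total cost of the $\xi$-chain is therefore
$$c(\xi)=\sum_{j\ge2}\ \sum_{y}Q(y\mid\xi^{t_{j-1}})\ \bar d\big(\rho_j(y),\rho_j(\xi^{t_j})\big),$$
where $y$ ranges over the possible histories of length $t_j$. Bound each distance by
$$\bar d\big(\rho_j(y),\rho_{j-1}(\xi^{t_{j-1}})\big)+\bar d\big(\rho_{j-1}(\xi^{t_{j-1}}),\rho_j(\xi^{t_j})\big).$$
Draw $\xi$ from $Q$, and then $y$ from $Q(\cdot\mid\xi^{t_{j-1}})$. The pairs $(\xi^{t_{j-1}},y)$ and $(\xi^{t_{j-1}},\xi^{t_j})$ have the same law, so each of the two terms has expectation $\gamma_j$. Thus
$$\mathbb E_Q\,c\le2\sum_{j\ge2}\gamma_j\le\eta/2.$$

*Step 4: $K$ reference paths suffice.* Let $U_1,U_2,\dots$ be the cells in (3). Let $G_k$ be the set of paths $\xi$ with all initial segments possible and $u_{\xi^{t_1}}\in U_k$. Whenever $Q(G_k)>0$, choose $\xi_k\in G_k$ with
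$$c(\xi_k)\le\mathbb E_Q[c\mid G_k].$$

Define a rewriting as follows. Draw $B_0\in H^{t_1}$ from $Q$. If $u_{B_0}\in U_k$, run the $\xi_k$-chain with fresh randomization. Both $u_{B_0}$ and $u_{Y_1}$ then lie in $U_k$, so the total cost is at most
$$\frac\eta2+\sum_kQ(G_k)\,c(\xi_k)\le\eta.$$
By Lemma A.1, the output $\mu$ satisfies $W(\mu)\le W(Q)+\eta$.

*Step 5: the output lies in $\mathcal P_K$.* Write $\mu=\sum_kQ(G_k)\mu_k$, where $\mu_k$ is the law of the outcomes conditional on $u_{B_0}\in U_k$. Under this conditioning, $B_0$ is independent of the $\xi_k$-chain. By (7), the algebras $\mathcal F^{t_j}$ and $\mathcal F^\infty_{t_{j+1}+1}$ are independent under $\mu_k$ for every $j\ge1$. Each $\mu_k$ is therefore sufficient for predictions, and there are at most $K$ of them. □
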